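# The Price of Linearity in Risk-Tuned Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factor model assigns loadings to a portfolio linearly in its weights, whereas regression with a general deviation measure does not. We determine how much this discrepancy can cost. Suppose the deviation measure is finite and satisfies $\mathcal D(-X)\le\kappa\mathcal D(X)$. With $n$ factors, one set of loadings keeps the residual deviation of every portfolio within $1+s_n(\kappa)$ times that of the portfolio's own regression. Here $s_n(\kappa)$ is the supremum of the sum of the $n$ largest eigenvalues, divided by the order, over symmetric matrices with entries in $[-1,\kappa]$. On an atomless probability space, this bound is the exact worst case for CVaR deviation at any level $\alpha\le1/2$, even when short positions are excluded. The worst case is $1/\alpha$ for one factor, $(8-9\alpha)/(\alpha(7-8\alpha))$ for two, and asymptotic to $\sqrt n/(2\alpha)$ for many. The two-factor value comes from a sharp inequality whose endpoint cases are Grünbaum's $4/3$ bound on projection constants and the $8/7$ bound on spectral sums of graphs. In the same CVaR setting we find the best linear rule for one given factor and for elliptically distributed factors.

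*Key words*: linear regression; deviation measures; factor models; conditional value-at-risk; quantile regression; projection constants; eigenvalue sums

*MSC2020 subject classification*: Primary: 91G70, 62J05; secondary: 46B20, 15A42, 90C25

---

**1. Introduction.** A factor model is useful because it is linear. Each instrument $r_i$ receives a vector $b_i$ of loadings on factors $F_1,\dots,F_n$, and a portfolio $x_1r_1+\cdots+x_mr_m$ then inherits the loadings $x_1b_1+\cdots+x_mb_m$. Under least squares nothing is lost in this step, since the inherited loadings are exactly those obtained by regressing the portfolio itself.

Rockafellar, Uryasev, and Zabarankin [18] proposed tuning the regression to a deviation measure $\mathcal D$ that reflects the risk of interest. Deviation based on conditional value-at-risk (CVaR) leads in this way to the quantile regression of Koenker and Bassett [11]. In [18, §5] the instruments are regressed one at a time, and the errors are added up to give a bound for portfolios without short positions. But the regression of a sum is no longer the sum of the regressions. Example 2.1 below shows that a portfolio can coincide with a factor and still inherit a zero loading on it.

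Is this a defect of that particular recipe, or of every linear model? How close can one set of loadings come to serving each portfolio as well as its own regression would? We call the best factor that can be guaranteed, over all models with $n$ factors, the *price of linearity*. We have not found this question in later work on generalized regression, such as Rockafellar and Royset [16] or the survey of Grechuk et al. [6].

The answer depends on the asymmetry of $\mathcal D$, the least $\kappa$ with $\mathcal D(-X)\le\kappa\mathcal D(X)$ for all $X$. For finite deviation measures with $\kappa<\infty$, we bound the price by $1+s_n(\kappa)$, where $s_n(\kappa)$ is an extremal eigenvalue sum. On an atomless probability space, the bound is exact for every finite mixture of CVaR deviations with levels at most $1/2$. The price of such a mixture therefore depends only on $n$ and the weighted harmonic mean of the levels. On the same spaces, a finite law-invariant deviation measure has a finite price if and only if its asymmetry is finite. Lower semideviation, for instance, admits no guarantee even with one factor.

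For symmetric $\mathcal D$, the upper bound is a consequence of the classical theory of projection constants, going back to Kadec and Snobar [9]. Indeed, $s_n(1)$ is the maximal projection constant in dimension $n$; see Chalmers and Lewicki [2]. The additive term $1$ reflects the Daugavet property of $\mathcal L^1$, which Kania and Lewicki [10] apply to projections of finite codimension. Symmetrizing an asymmetric $\mathcal D$ gives only $1+\kappa s_n(1)$, which is too large by a factor approaching $2$ when $\kappa$ and $n$ are large.

As $\kappa\to\infty$, $s_n(\kappa)/\kappa$ tends to the constant in Mohar's problem [14] on eigenvalue sums of graphs. Sivashankar, Tang, and Wakhare [19] recently bounded that constant in terms of $s_n(1)$. For $n=2$, both ends of the scale are known. The value $4/3$ at $\kappa=1$ was conjectured by Grünbaum and proved in [2], with a short proof later given by Deręgowska and Lewandowska [4]. The value $8/7$ at the other end was conjectured by Ebrahimi et al. [5] and proved by Kumar et al. [13], with refinements by Huang and Wei [8] and Paulin [15]. We prove that $s_2(\kappa)=8\kappa^2/(7\kappa-1)$ for all $\kappa\ge1$, without using either result.

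Definitions and elementary facts are collected in §2. The price of linearity is determined in §3 and evaluated for two factors in §4. In §5 we fix the factors and look for the best linear rule for CVaR deviation. All results concern approximation of random variables, and sampling error is not considered. For $n\ge3$ we enclose the CVaR price in an interval of length less than $1/(2\alpha)$, but we do not evaluate it in closed form.

**2. Deviation, asymmetry, and factor loadings.** Random variables are elements of $\mathcal L^2(\Omega)$ for a probability space $(\Omega,\mathcal A,P)$. A *deviation measure* in the sense of [17, 18] is a lower semicontinuous, sublinear functional $\mathcal D$ that vanishes on constants and is positive otherwise. It is unaffected by adding constants. We assume throughout that $\mathcal D$ is finite on $\mathcal L^2(\Omega)$, and hence continuous. Its *asymmetry* is

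$$\kappa(\mathcal D)=\sup\{\mathcal D(-X)/\mathcal D(X)\mid X\text{ nonconstant}\}\in[1,\infty].$$

A *factor model* consists of instruments $r_1,\dots,r_m$ and a vector of factors $F=(F_1,\dots,F_n)$ such that $c\cdot F$ is constant only for $c=0$. By [18, Theorem 3.2], the slopes in the generalized regression of $Y$ on $F$ are the vectors $c$ attaining

$$d(Y)=\min_{c\in\mathbb R^n}\mathcal D(Y-c\cdot F).$$

The intercept has no influence on this value. For loadings $b=(b_1,\dots,b_m)$ with $b_i\in\mathbb R^n$, write $Y(x)=\sum_ix_ir_i$ and $b(x)=\sum_ix_ib_i$. The *ratio* $\rho(b)$ is the least $\rho\ge1$ such that

$$\mathcal D\big(Y(x)-b(x)\cdot F\big)\le\rho\,d(Y(x))\tag{2.1}$$

for all $x\in\mathbb R^m$, and is $\infty$ if there is no such number. Requiring (2.1) only for $x\in\mathbb R^m_+$ defines $\rho^+(b)$. The *price of linearity*, with and without short positions, is

$$\Lambda_n(\mathcal D)=\sup\,\inf_b\rho(b),\qquad\Lambda_n^+(\mathcal D)=\sup\,\inf_b\rho^+(b).$$

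The suprema are over all factor models on $\Omega$ with $n$ factors and any number of instruments. Clearly $\Lambda_n^+\le\Lambda_n$, and both equal $1$ for standard deviation.

The ratio controls the errors studied in [18, §5]. Choose intercepts that give the residuals mean zero, and let $\widehat Y(x)$ be the fitted portfolio. For the risk measure $\mathcal R(X)=\mathcal D(X)-EX$, subadditivity and (2.1) give

$$\mathcal R(Y(x))-\mathcal R(\widehat Y(x))\le\rho\,d(Y(x)).$$

Unlike the bound $\sum_ix_id(r_i)$ furnished by [18, Theorem 5.1], this one benefits from diversification and hedging among the residuals.

For $\kappa>0$ let $\psi_\kappa(z)=\max\{\kappa z,-z\}$. For $\alpha\in(0,1)$ put $\kappa_\alpha=(1-\alpha)/\alpha$ and

$$\mathcal K_\alpha=\{q\in\mathcal L^2(\Omega)\mid Eq=0,\ -\kappa_\alpha\le q\le1\}.$$

The CVaR deviation $\mathcal D_\alpha(X)=\mathrm{CVaR}_\alpha(X-EX)$ has the representations

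$$\mathcal D_\alpha(X)=\min_{C\in\mathbb R}E\psi_{\kappa_\alpha}(C-X)=\max_{q\in\mathcal K_\alpha}E[qX],\tag{2.2}$$

with the minimum attained at the $\alpha$-quantiles of $X$; see [17] and [18, Example 2.4]. By a *lower-tail mixture* we mean a finite sum

$$\mathcal D=\sum_k\lambda_k\mathcal D_{\alpha_k},\qquad0<\alpha_k\le\tfrac12,\quad\lambda_k>0,\quad\sum_k\lambda_k=1.$$

Its *effective level* is $\alpha=(\sum_k\lambda_k/\alpha_k)^{-1}$, so that $\kappa_\alpha=\sum_k\lambda_k\kappa_{\alpha_k}$. The inclusions $\mathcal K_{1/2}\subset\mathcal K_{\alpha_k}\subset\kappa_{\alpha_k}\mathcal K_{1/2}$ give

$$\mathcal D_{1/2}\le\mathcal D\le\kappa_\alpha\mathcal D_{1/2}.\tag{2.3}$$

Since $\mathcal D_{1/2}$ is symmetric, $\kappa(\mathcal D)\le\kappa_\alpha$. Moreover,

$$\mathcal D(X)=E\psi_{\kappa_\alpha}(-X)\quad\text{when }P(X\ne0)\le\min_k\alpha_k,\tag{2.4}$$

because $0$ is then an $\alpha_k$-quantile of $X$ for every $k$. Indicators of small events thus show that $\kappa(\mathcal D)=\kappa_\alpha$ when $\Omega$ is atomless.

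EXAMPLE 2.1 (FAILURE OF INSTRUMENTWISE REGRESSION). Let $\mathcal D$ be a lower-tail mixture. Let $r_1,r_2,r_3$ be indicators of disjoint events of probability $\varepsilon$, where $0<3\varepsilon\le\min_k\alpha_k$, and let $F=r_1+r_2+r_3$. The loadings obtained by regressing each $r_i$ on $F$ have $\rho^+(b)=\infty$.

DETAIL. By (2.4), $\mathcal D(r_i-cF)=\varepsilon[\psi_{\kappa_\alpha}(c-1)+2\psi_{\kappa_\alpha}(c)]$. This has slope $-3\varepsilon$ to the left of $0$ and slope $(2\kappa_\alpha-1)\varepsilon>0$ just to the right, so $b_i=0$. For $x=(1,1,1)$, the left side of (2.1) is $\mathcal D(F)>0$, whereas $d(Y(x))=0$. □

We now introduce the constant that governs the price. A random vector $f$ in $\mathbb R^n$, taking finitely many values on an auxiliary probability space, is *isotropic* if $E[ff^\top]=I$. With $f'$ an independent copy of $f$, define for $\kappa\ge1$

$$s_n(\kappa)=\sup\{E\psi_\kappa(f\cdot f')\mid f\text{ isotropic in }\mathbb R^n\},\qquad\gamma_n=s_n(1).$$

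Let $S_n(M)$ denote the sum of the $n$ largest eigenvalues of a symmetric matrix $M$.

LEMMA 2.1 (EIGENVALUE DESCRIPTION). *Let $\kappa\ge1$.*

(a) *If $w_1,\dots,w_N>0$ add to $1$ and $\Pi$ is an orthogonal projection of $\mathbb R^N$ of rank at most $n$, then $\sum_{i,j}\sqrt{w_iw_j}\,\psi_\kappa(\Pi_{ij})\le s_n(\kappa)$.*

(b) *The constant $s_n(\kappa)$ is the supremum of $S_n(M)/N$ over $N\ge n$ and symmetric $N\times N$ matrices $M$ with entries in $[-1,\kappa]$. It is approached along a sequence with $N\to\infty$ and all $M_{ii}=\kappa$.*

(c) *One has $s_1(\kappa)=\kappa$, $\gamma_n\le\sqrt n$, and*

$$\tfrac12(\kappa+1)\gamma_n\le s_n(\kappa)\le\tfrac12(\kappa+1)\gamma_n+\tfrac12(\kappa-1).\tag{2.5}$$

PROOF. First, $s_n$ is nondecreasing in $n$. Given an isotropic $f$, take $(f/\sqrt{1-\varepsilon},0)$ with probability $1-\varepsilon$ and $(0,1/\sqrt\varepsilon)$ otherwise. This vector is isotropic in one more dimension, and its value is at least $(1-\varepsilon)E\psi_\kappa(f\cdot f')$.

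For (a), write $\Pi_{ij}=u_i\cdot u_j$, where the $u_i$ are the rows of a matrix with orthonormal columns. The vector $f$ equal to $u_i/\sqrt{w_i}$ with probability $w_i$ is isotropic, and the sum in question is $E\psi_\kappa(f\cdot f')$.

For (b), Ky Fan's principle says that $S_n(M)=\max\operatorname{tr}(M\Pi)$ over orthogonal projections of rank $n$. Since $M_{ij}z\le\psi_\kappa(z)$, part (a) gives $S_n(M)/N\le s_n(\kappa)$.

Conversely, let an isotropic $f$ take values $f_i$ with probabilities $w_i$. Replacing $w_i$ by nearby rational probabilities $\tilde w_i$, and $f_i$ by $\sqrt{w_i/\tilde w_i}\,f_i$, preserves isotropy and changes the value arbitrarily little. After repeating points, we may thus suppose $f$ is uniform on a list $f_1,\dots,f_N$, with $N$ as large as desired. Put $M_{ij}=\kappa$ if $f_i\cdot f_j\ge0$ and $M_{ij}=-1$ otherwise. The matrix $\Pi_{ij}=f_i\cdot f_j/N$ is an orthogonal projection of rank $n$, and $E\psi_\kappa(f\cdot f')=\operatorname{tr}(M\Pi)/N\le S_n(M)/N$.

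For (c), use

$$E\psi_\kappa(f\cdot f')=\tfrac12(\kappa+1)E|f\cdot f'|+\tfrac12(\kappa-1)|Ef|^2.\tag{2.6}$$

Isotropy gives $|Ef|\le1$ and $E(f\cdot f')^2=n$, which yield (2.5) and $\gamma_n\le\sqrt n$. For $n=1$, the choice $f\equiv1$ attains the upper bound. □

The number $\gamma_n$ is the maximal absolute projection constant in dimension $n$; see [2, 19]. We will use two known facts about it. One is $\gamma_3=(1+\sqrt5)/2$ [4]. The other is $\gamma_n/\sqrt n\to1$, which follows from the constructions of König [12] and monotonicity in $n$.

**3. The price of linearity.** We begin with the guarantee. Its proof adapts the optimality condition for minimal projections of Chalmers and Metcalf [3] to an asymmetric gauge.

THEOREM 3.1 (LOADINGS FOR ALL PORTFOLIOS). *Let $\mathcal D$ be a finite deviation measure with $\kappa(\mathcal D)\le\kappa<\infty$. Every factor model with $n$ factors has loadings $b$ with*

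$$\rho(b)\le1+s_n(\kappa).$$

PROOF. Let $H$ be the span of the $r_i$ and $F_j$ modulo constants, and let $V\subset H$ be the $n$-dimensional subspace spanned by the $F_j$. The sets

$$U=\{Y\in H\mid\mathcal D(Y)\le1\},\qquad U^\circ=\{\varphi\in H^*\mid\varphi\le\mathcal D\}$$

are compact, and $\mathcal D(Y)=\max_{\varphi\in U^\circ}\varphi(Y)$ on $H$. Also,

$$-1\le-\varphi(Y)\le\kappa\quad\text{for }Y\in U,\ \varphi\in U^\circ.\tag{3.1}$$

For linear maps $T:H\to V$, define

$$\mu(T)=\max_{Y\in U}\mathcal D(-TY)=\max_{Y\in U,\ \varphi\in U^\circ}\{-\varphi(TY)\}.$$

This function is sublinear and positive away from $0$. It therefore attains its minimum on the affine set of projections onto $V$, say at $T$.

By the subgradient formula for a maximum over a compact set, there are finitely many pairs $(Y_i,\varphi_i)\in U\times U^\circ$, $i=1,\dots,N$, and weights $w_i>0$ adding to $1$, with two properties. First, $-\varphi_i(TY_i)=\mu(T)$ for every $i$. Second,

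$$\sum_iw_i\varphi_i(T'Y_i)=0\quad\text{for all linear }T':H\to V\text{ vanishing on }V.\tag{3.2}$$

Define $A:H\to H$ by $AY=-\sum_iw_i\varphi_i(Y)Y_i$. Take $T'=\xi(\cdot)v$ in (3.2), where $v\in V$ and $\xi\in H^*$ vanishes on $V$. This gives $\xi(Av)=0$, so $AV\subset V$. The map $TA$ has range in $V$ and agrees with $A$ on $V$. Hence

$$\mu(T)=\operatorname{tr}(TA)=\operatorname{tr}(A|_V).$$

Next define $R:H\to\mathbb R^N$ by $(RY)_i=\sqrt{w_i}\,\varphi_i(Y)$, and let $B_{ij}=-\sqrt{w_iw_j}\,\varphi_i(Y_j)$. Then $RA=BR$, and $A$ vanishes on $\ker R$. It follows that $RV$ is invariant under $B$ and that $\operatorname{tr}(A|_V)=\operatorname{tr}(B|_{RV})$. Let $\Pi$ be the orthogonal projection onto $RV$, which has rank at most $n$. From (3.1) and Lemma 2.1(a),

$$\mu(T)=\operatorname{tr}(\Pi B)\le\sum_{i,j}\sqrt{w_iw_j}\,\psi_\kappa(\Pi_{ij})\le s_n(\kappa).$$

We have thus found a projection onto $V$ with

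$$\mathcal D(-TY)\le s_n(\kappa)\,\mathcal D(Y)\quad\text{for all }Y\in H.\tag{3.3}$$

Define $b_i$ by $Tr_i=b_i\cdot F$. Given $x$ and $c$, put $Z=Y(x)-c\cdot F$. Modulo constants, $Y(x)-b(x)\cdot F=Z-TZ$, and the deviation of this is at most $(1+s_n(\kappa))\mathcal D(Z)$. Minimizing over $c$ completes the proof. □

The bound cannot be improved, and the measures that attain it are those of quantile and mixed quantile regression.

THEOREM 3.2 (EXACT PRICE FOR MIXED CVaR DEVIATION). *Let $\Omega$ be atomless, and let $\mathcal D$ be a lower-tail mixture with effective level $\alpha$. Then for every $n\ge1$,*

$$\Lambda_n^+(\mathcal D)=\Lambda_n(\mathcal D)=1+s_n\!\left(\frac{1-\alpha}\alpha\right).$$

*In particular, $\Lambda_1(\mathcal D)=1/\alpha$ and*

$$1+\frac{\gamma_n}{2\alpha}\le\Lambda_n(\mathcal D)\le\frac{1+\gamma_n}{2\alpha}.\tag{3.4}$$

*Thus $\Lambda_n(\mathcal D)\sim\sqrt n/(2\alpha)$ as $n\to\infty$, uniformly over these mixtures.*

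PROOF. Write $\kappa=\kappa_\alpha$. In view of Theorem 3.1 and Lemma 2.1(c), we only need to show that $\Lambda_n^+(\mathcal D)\ge1+s_n(\kappa)$.

Let $M$ be a symmetric $N\times N$ matrix with entries in $[-1,\kappa]$ and diagonal $\kappa$. Orthogonal eigenvectors for its $n$ largest eigenvalues, suitably scaled, provide rows $f_1,\dots,f_N\in\mathbb R^n$ and a diagonal matrix $\Theta$ such that

$$\sum_if_if_i^\top=NI,\qquad\sum_jM_{ij}f_j=N\Theta f_i,\qquad\operatorname{tr}\Theta=S_n(M)/N.$$

Partition $\Omega$ into events $A_0,\dots,A_N$ with $P(A_i)=\varepsilon>0$ for $i\ge1$, where $N\varepsilon\le\min_k\alpha_k$. Take

$$r_i=\mathbf 1_{A_i}\quad(i=0,\dots,N),\qquad F=\sum_{i=1}^Nf_i\mathbf 1_{A_i}.$$

This is a factor model, since $c\cdot F$ vanishes on $A_0$ and has second moment $N\varepsilon|c|^2$.

Suppose $\rho=\rho^+(b)$ is finite. For $c\in\mathbb R^n$ and all large $t$, the weights $x_0=t$ and $x_i=t+c\cdot f_i$ are nonnegative, and $Y(x)=t+c\cdot F$. The right side of (2.1) is then zero, which forces $b(x)=c$. Since this holds for every $c$ and all large $t$,

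$$\sum_{i=1}^Nb_if_i^\top=I.\tag{3.5}$$

For $i\ge1$, the residual $r_i-b_i\cdot F$ vanishes on $A_0$, so (2.4) applies to it. Also $d(r_i)\le\mathcal D(r_i)=\varepsilon$. Using $\psi_\kappa(z)\ge-z$ on $A_i$ and $\psi_\kappa(z)\ge M_{ij}z$ on the other events $A_j$, we obtain

$$\begin{aligned}
\rho\ \ge\ \varepsilon^{-1}\mathcal D(r_i-b_i\cdot F)
&=\psi_\kappa(b_i\cdot f_i-1)+\sum_{j\ne i}\psi_\kappa(b_i\cdot f_j)\\
&\ge1-b_i\cdot f_i+\sum_{j\ne i}M_{ij}\,b_i\cdot f_j\\
&=1-(1+\kappa)\,b_i\cdot f_i+N\,b_i\cdot\Theta f_i.
\end{aligned}$$

Averaging over $i$ and applying (3.5) yields

$$\rho\ge1+\frac{S_n(M)}N-\frac{(1+\kappa)n}N.$$

Now let $M$ run through the sequence in Lemma 2.1(b). □

With three factors, for example, the price lies between $1+0.809/\alpha$ and $1.31/\alpha$.

The proof uses portfolios that the factors replicate exactly, but the lower bound survives small perturbations of the instruments. Suppose perturbed instruments converge in $\mathcal L^2$ to the $r_i$ and admit loadings with $\rho^+\le\rho$. Those loadings stay bounded, by (2.1) applied to single instruments. By continuity of $\mathcal D$ and $d$, any cluster point has $\rho^+\le\rho$ in the original model.

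Asymmetry is an obstruction for other deviation measures as well. Call $\mathcal D$ *law invariant* if $\mathcal D(X)$ depends only on the distribution of $X$.

THEOREM 3.3 (CRITERION FOR A FINITE PRICE). *Let $\Omega$ be atomless, and let $\mathcal D$ be a finite, law-invariant deviation measure. Then for every $n\ge1$,*

$$\tfrac12\kappa(\mathcal D)\le\Lambda_n^+(\mathcal D)\le\Lambda_n(\mathcal D)\le1+\sqrt n\,\kappa(\mathcal D).$$

*In particular, the price is finite if and only if $\kappa(\mathcal D)$ is finite.*

PROOF. The upper bound follows from Theorem 3.1 and Lemma 2.1(c).

For the lower bound, we use the standard fact that $\mathcal D(X+X')\ge\mathcal D(X)$ when $X$ and $X'$ are independent. To see this, realize on $\Omega$ a copy $\tilde X$ of $X$ and copies $X_1',X_2',\dots$ of $X'$, all independent. Convexity and law invariance give $\mathcal D(\tilde X+k^{-1}\sum_{j\le k}X_j')\le\mathcal D(X+X')$, and the left side tends to $\mathcal D(X)$.

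Now let $X_1,\dots,X_{n+1}$ be independent copies of a nonconstant $X$. Take

$$r_1=X_1,\qquad r_2=X_2,\qquad F=(X_1+X_2,X_3,\dots,X_{n+1}).$$

If $\rho^+(b)<\infty$, the portfolio $x=(1,1)$ forces $b_1+b_2=(1,0,\dots,0)$. By symmetry, we may suppose that the first coordinate $b_{11}$ of $b_1$ is at least $1/2$. The residual $r_1-b_1\cdot F$ is the sum of $-b_{11}X_2$ and a variable independent of it, so its deviation is at least $\mathcal D(-X)/2$. Since $d(r_1)\le\mathcal D(X)$, we get $\rho^+(b)\ge\mathcal D(-X)/(2\mathcal D(X))$. □

EXAMPLE 3.1 (LOWER SEMIDEVIATION). Let $\Omega$ be atomless and $\mathcal D(X)=\|\max\{0,EX-X\}\|_2$. For an event $A$ of probability $p$, one has $\mathcal D(-\mathbf 1_A)/\mathcal D(\mathbf 1_A)=\sqrt{(1-p)/p}$. The price is therefore infinite, already with one factor, two instruments, and no short positions.

**4. Evaluation for two factors.** By (2.6), computing $s_2(\kappa)$ means understanding the tradeoff between $E|f\cdot f'|$ and $|Ef|$. The next lemma describes it.

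The idea of extracting a gain from the square of a quadratic kernel comes from Bukh and Cox [1] and Deręgowska and Lewandowska [4]. The estimate (4.5) below follows [19, Lemma 4.2]. The new ingredients are to work on an ellipse matched to the mean of $f$, and to linearize at a three-point distribution with unequal weights.

LEMMA 4.1 (CORRELATION AND MEAN IN THE PLANE). *Let $f$ be isotropic in $\mathbb R^2$, and put $L=E|f\cdot f'|$ and $u=|Ef|$. For every $\tau\in[1/2,1)$,*

$$L\le\frac{2\big(1-(2\tau-1)\sqrt\tau\,u\big)}{1-\tau^2}-\frac{1+4\tau}{(1+\tau)^2}.\tag{4.1}$$

PROOF. Rotate so that $Ef=(u,0)$, and put $\sigma=2\tau-1\in[0,1)$. Write $f=hv$, where $h\ge0$ and $v$ lies on the ellipse

$$v=\left(\frac c{\sqrt\tau},\frac s{\sqrt{1-\tau}}\right),\qquad c^2+s^2=1.$$

When $f=0$, choose any fixed point of the ellipse. Isotropy gives $Eh^2=1$, and also $E[hc]=\sqrt\tau\,u$.

For points $v,v'$ of the ellipse, let

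$$z=v\cdot v',\qquad k(v)=1+|v|^2,\qquad\Gamma(v,v')=\frac{(z^2-1)^2}{k(v)k(v')}.$$

The Cauchy–Schwarz inequality gives $(1+|z|)^2\le k(v)k(v')$. Hence $(1-|z|)^2\ge\Gamma(v,v')$, that is,

$$2|z|\le1+z^2-\Gamma(v,v').\tag{4.2}$$

The kernel $\Gamma$ is positive semidefinite. Indeed, with $a=1/\tau$ and $\bar a=1/(1-\tau)$,

$$z^2-1=(a^2-1)c^2c'^2-c^2s'^2-s^2c'^2+(\bar a^2-1)s^2s'^2+2a\bar a\,cs\,c's'.$$

This kernel is positive semidefinite because $(a-1)(\bar a-1)=1$ implies $(a^2-1)(\bar a^2-1)>1$. The Schur product theorem then applies to its square, and division by $k(v)k(v')$ preserves the property.

Let $\nu$ be the distribution with mass $\tau/(1+\tau)$ at the point $v_0$ where $c=1$, and mass $1/(2+2\tau)$ at each of the two points $v_\pm$ where $c=\tau$. These points satisfy

$$v_0\cdot v_\pm=1,\qquad v_+\cdot v_-=-1,\qquad|v_0|^2=1/\tau,\qquad|v_\pm|^2=1+2\tau.$$

Thus $\Gamma$ vanishes on distinct pairs of them, and

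$$\Gamma_0:=\iint\Gamma\,d\nu\,d\nu=\frac{(1-\tau)^2+2\tau^2}{(1+\tau)^2}.$$

Put $G(v)=\int\Gamma(v,v')\,d\nu(v')$. Apply positive semidefiniteness to the difference between $\nu$ and the distribution of $v$ weighted by $h$. This gives

$$E[hh'\Gamma(v,v')]\ge2E[hG(v)]-\Gamma_0.\tag{4.3}$$

We need a pointwise bound for $k-G$. From $v\cdot v_0=c/\tau$ and $v\cdot v_\pm=c\pm s\sqrt{(1+\tau)/(1-\tau)}$, one computes

$$\begin{aligned}
\tau(1-\tau)\,k&=\tau(2-\tau)-\sigma c^2,\\
\tau^2(1-\tau^2)^2\,kG&=(1-\tau)^2(c^2-\tau^2)^2+2\tau^2(1-c^2)\big(\tau^2+(1-2\tau^2)c^2\big).
\end{aligned}$$

Substitution yields the identity

$$\tau^2(1-\tau^2)^2\,k\left[\frac{2(1-\sigma c)}{1-\tau^2}-k+G\right]=2\sigma\tau(1-c)(c-\tau)^2(1+\tau c).$$

To check it, note that both sides expand to $2\sigma\tau$ times

$$\tau^3-\tau^2(2+\tau-\tau^2)c+\tau(1+2\tau-2\tau^2-\tau^3)c^2+\tau\sigma(1+\tau)c^3-\tau^2c^4,$$

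divided by $\tau$. The right side of the identity is nonnegative for $|c|\le1$, so

$$k-G\le\frac{2(1-\sigma c)}{1-\tau^2}.\tag{4.4}$$

It remains to estimate the contribution of $1+z^2$ in (4.2). Let $\delta=E(1-h)^2=2-2Eh\in[0,2]$. Then

$$(Eh)^2=2Eh-1+\delta^2/4\le2Eh-1+\delta/2.$$

By $2hh'\le h^2+h'^2$, symmetry, and isotropy,

$$E[hh'z^2]\le E(v\cdot f')^2=E|v|^2.\tag{4.5}$$

Moreover, $|v|^2=2h|v|^2-|f|^2+(1-h)^2|v|^2$, where $E|f|^2=2$ and $|v|^2\le1/(1-\tau)$. Therefore

$$E|v|^2\le2E[h|v|^2]-2+\frac\delta{1-\tau}.$$

Multiply (4.2) by $hh'$, take expectations, and insert these estimates together with (4.3) and (4.4):

$$\begin{aligned}
2L&\le2E[h(k-G)]+\Gamma_0-3+\delta\left(\frac12+\frac1{1-\tau}\right)\\
&\le\frac{4(1-\sigma\sqrt\tau\,u)}{1-\tau^2}+\Gamma_0-3+\delta\left(\frac12-\frac1{1+\tau}\right).
\end{aligned}$$

The last term is nonpositive, and $\Gamma_0-3=-2(1+4\tau)/(1+\tau)^2$. This proves (4.1). □

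THEOREM 4.1 (TWO EIGENVALUES AND TWO FACTORS). *For every $\kappa\ge1$,*

$$s_2(\kappa)=\frac{8\kappa^2}{7\kappa-1}.$$

*Consequently, if $\Omega$ is atomless and $\mathcal D$ is a lower-tail mixture with effective level $\alpha$, then*

$$\Lambda_2^+(\mathcal D)=\Lambda_2(\mathcal D)=\frac{8-9\alpha}{\alpha(7-8\alpha)}.$$

PROOF. We claim that for every isotropic $f$ in $\mathbb R^2$ there is $\tau\in[1/2,1]$ with

$$u^2\le\frac{4\tau}{(1+\tau)^2},\qquad L\le\frac{1+4\tau}{(1+\tau)^2}.\tag{4.6}$$

If $u^2\le8/9$, take $\tau=1/2$ in (4.1). If $8/9<u^2<1$, choose $\tau\in(1/2,1)$ with $u=2\sqrt\tau/(1+\tau)$. Then

$$1-(2\tau-1)\sqrt\tau\,u=\frac{(1-\tau)(1+4\tau)}{1+\tau},$$

and (4.1) becomes the second inequality in (4.6). If $u=1$, letting $\tau\uparrow1$ in (4.1) gives $L\le5/4$, which is (4.6) for $\tau=1$.

With $p=1/(1+\tau)$, formulas (2.6) and (4.6) give

$$E\psi_\kappa(f\cdot f')\le\frac{\kappa+1+8\kappa\tau}{2(1+\tau)^2}=4\kappa p-\frac{7\kappa-1}2p^2\le\frac{8\kappa^2}{7\kappa-1}.$$

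The last inequality is an equality at $\tau=(3\kappa-1)/(4\kappa)\in[1/2,3/4)$. For this $\tau$, the distribution $\nu$ in the proof of Lemma 4.1 is isotropic and gives equality in both parts of (4.6). So the bound is attained. The formula for the price follows from Theorem 3.2. □

At $\kappa=1$, the theorem gives $\gamma_2=4/3$. If a symmetric $N\times N$ matrix $M$ has entries in $[0,1]$, applying the theorem to $\kappa M$ and letting $\kappa\to\infty$ gives $S_2(M)\le8N/7$. Combining these two known bounds by subadditivity of $S_2$ yields only $s_2(\kappa)\le4/3+8(\kappa-1)/7$, which is strictly weaker for every $\kappa>1$.

**5. Best linear rules for given factors.** The price of linearity is a worst case over factors. We now fix $F$ and seek a linear rule that assigns loadings to every $Y\in\mathcal L^2(\Omega)$, so that the instruments need not be known in advance. Throughout this section, $\Omega$ is atomless and $\mathcal D=\mathcal D_\alpha$ with $\alpha\le1/2$.

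The ratio of a linear rule $b:\mathcal L^2(\Omega)\to\mathbb R^n$ is the least $\rho\ge1$ such that $\mathcal D(Y-b(Y)\cdot F)\le\rho\,d(Y)$ for all $Y$. A rule with finite ratio satisfies $b(c_0+c\cdot F)=c$. It is also continuous, because $\mathcal D(-b(Y)\cdot F)\le(\rho+\kappa_\alpha)\mathcal D(Y)$. It therefore has the instrumental-variable form

$$b(Y)=E[gY],\qquad g\in\mathcal L^2(\Omega;\mathbb R^n),\quad Eg=0,\quad E[gF^\top]=I.\tag{5.1}$$

THEOREM 5.1 (RATIO OF A LINEAR RULE). *For atomless $\Omega$ and $\alpha\le1/2$, the ratio of the rule (5.1) with respect to $\mathcal D_\alpha$ is $1+\mu(g)$, where*

$$\mu(g)=\operatorname*{ess\,sup}_{\omega\in\Omega}\ \mathcal D_\alpha\big(-g(\omega)\cdot F\big)$$

*and $g(\omega)$ is treated as a fixed vector inside $\mathcal D_\alpha$. In particular, least squares has a finite ratio if and only if $F$ is essentially bounded.*

PROOF. Suppose $\mu=\mu(g)$ is finite. For $q\in\mathcal K_\alpha$, put $\tilde q(\omega)=-g(\omega)\cdot E[qF]$. Then $E\tilde q=0$, and by (2.2), almost surely

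$$\tilde q(\omega)\le\mathcal D(-g(\omega)\cdot F)\le\mu,\qquad-\tilde q(\omega)\le\mathcal D(g(\omega)\cdot F)\le\kappa_\alpha\mu.$$

Thus $\tilde q\in\mu\mathcal K_\alpha$, so $E[-q\,b(Y)\cdot F]=E[\tilde qY]\le\mu\mathcal D(Y)$. Maximizing over $q$ gives $\mathcal D(-b(Y)\cdot F)\le\mu\mathcal D(Y)$. As after (3.3), the ratio is at most $1+\mu$.

Conversely, let $c$ be in the essential range of $g$. Choose events $A_l$ with $0<P(A_l)\le\alpha/l$ on which $|g-c|\le1/l$, and put $Y_l=\mathbf 1_{A_l}/P(A_l)$. Then $d(Y_l)\le\mathcal D(Y_l)=1$ and $b(Y_l)\to c$. Take $q\in\mathcal K_\alpha$ with $E[-q\,c\cdot F]=\mathcal D(-c\cdot F)$, and set

$$\eta_l=E[(1-q)\mathbf 1_{A_l}]\ge0,\qquad q_l=\frac{q+(1-q)\mathbf 1_{A_l}-\eta_l}{1+\eta_l}.$$

We have $q_l\in\mathcal K_\alpha$, $\eta_l\to0$, and $q_l\to q$ in $\mathcal L^2$. The ratio is at least

$$\mathcal D(Y_l-b(Y_l)\cdot F)\ge\frac{1-\eta_l}{1+\eta_l}-E[q_l\,b(Y_l)\cdot F]\ \longrightarrow\ 1+\mathcal D(-c\cdot F).$$

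Taking the supremum over $c$ gives $1+\mu(g)$.

Finally, $\mu(g)$ is finite exactly when $g$ is essentially bounded, and least squares corresponds to $g=\operatorname{Cov}(F)^{-1}(F-EF)$. □

Finding the best linear rule is thus the convex problem of minimizing $\mu(g)$ subject to the constraints in (5.1). This resembles the minimization of gross-error sensitivity in robust statistics (Hampel et al. [7]), and the solutions are likewise of sign type.

EXAMPLE 5.1 (ONE FACTOR). Let $n=1$ and

$$\beta=\frac{\mathcal D_\alpha(F)}{\mathcal D_\alpha(F)+\mathcal D_\alpha(-F)}.$$

Let $A$ be an event of probability $\beta$ on which $F$ takes its lowest values. The least ratio of any linear rule is $1+\mathcal D_\alpha(-F)/\mathcal D_\beta(F)$, and it is attained by

$$b(Y)=\frac{E[Y\mid A^c]-E[Y\mid A]}{E[F\mid A^c]-E[F\mid A]}.$$

This is the two-group slope of Wald [20], with the split placed at the $\beta$-quantile.

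DETAIL. The inequality $\mu(g)\le\mu$ means that $-\mu/\mathcal D_\alpha(F)\le g\le\mu/\mathcal D_\alpha(-F)$. Since $Eg=0$, this is equivalent to $g\,\mathcal D_\alpha(-F)/\mu\in\mathcal K_\beta$. By (2.2),

$$1=E[gF]\le\mu\,\mathcal D_\beta(F)/\mathcal D_\alpha(-F).$$

Equality is attained by $g=(1-\mathbf 1_A/\beta)/\mathcal D_\beta(F)$, which gives the stated rule. □

For a normal factor and $\alpha=0.05$, the split is at the median and the ratio is about $3.6$. Least squares has infinite ratio in this case.

EXAMPLE 5.2 (ELLIPTICAL FACTORS). Let $F$ be elliptically distributed. After an affine change of the factors, which leaves the problem unchanged, suppose that its distribution is rotation invariant. The least ratio of any linear rule is

$$1+\frac{n\,\mathcal D_\alpha(F_1)}{E|F|},\qquad\text{attained by}\quad g=\frac n{E|F|}\,\frac F{|F|},$$

with $g=0$ where $F=0$.

DETAIL. Rotation invariance gives $\mathcal D_\alpha(-c\cdot F)=|c|\,\mathcal D_\alpha(F_1)$, so $\mu(g)=\mathcal D_\alpha(F_1)\operatorname{ess\,sup}|g|$. Taking traces in (5.1) yields $n=E[g\cdot F]\le E|F|\operatorname{ess\,sup}|g|$. The stated $g$ satisfies (5.1) by rotation invariance and achieves equality. □

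The rule in Example 5.2 does not involve $\alpha$. The criterion of [18, §5] calls for a separate regression for each risk constraint. When the aim is instead to match every portfolio's own regression as closely as possible, and the factors are elliptical, a single linear rule is optimal for all CVaR levels $\alpha\le1/2$ at once.
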